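# A Power Law Between the Convergence Rates of Multiplicative and Additive Half-Quadratic Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Geman and Reynolds (GR) and Geman and Yang (GY) half-quadratic algorithms minimize a convex quadratic plus a penalty smoothed at a scale $s$. We show that they slow down at different orders as $s\to0$. We treat a family of convex potentials that includes the hyperbolic ($\nu=2/3$) and Fair ($\nu=1/2$) functions. On every problem, the GR condition number at the minimizer is at most the GY condition number to the power $\nu$. For a strongly convex quadratic term, this law is also global. If the growth of its weights is capped, GR converges from any point and in any dimension in $O(\kappa^\nu)$ iterations up to logarithms, against $O(\kappa)$ for GY. Without the cap, our bound has an additional term that may be exponential in the number of penalty terms. Finally, for a fixed problem whose nonsmooth limit has a unique minimizer, unmodified GR needs $O(\log(1/s))$ iterations under strict complementarity and $\Theta(s^{-\nu})$ otherwise. Under a mild nontriviality condition, GY needs $\Omega(1/s)$.**

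***Index Terms*—Asymptotic rate, half-quadratic (HQ) algorithms, iteration complexity, iteratively reweighted least squares, lagged diffusivity, total variation.**

## I. Introduction

Edge-preserving restoration and reconstruction methods usually return a minimizer $x^\star\in\mathbb R^N$ of a criterion

$$J(x)=Q(x)+\sum_{i=1}^I\phi(\delta_i),\qquad Q(x)=\tfrac12x^tAx-q^tx,\qquad \delta=V^tx-w, \tag{1}$$

where $\phi$ is the absolute value rounded off at a scale $s>0$. Two half-quadratic (HQ) constructions minimize $J$ without line search. The multiplicative one, due to Geman and Reynolds (GR) [2], [4], [5], updates a weight for each $\delta_i$. It is also known as iteratively reweighted least squares or lagged diffusivity [6]. The additive one, due to Geman and Yang (GY) [3], keeps its matrix constant, so its iterations are often much cheaper. To choose between them, one must know how many more iterations GY needs.

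Allain, Idier and Goussard [1] enlarged the convergence domain of GY and compared the asymptotic rates of the two schemes. Their inequalities give no size for the gap, and they do not reach the enlarged part of the domain. Their experiments, however, show a gap that widens quickly. For $s=1$, $0.1$ and $0.01$, GR needed 7, 21 and 72 iterations, while the best GY tuning needed 8, 45 and 563. They suggested that the GR matrix copes better with nearly nondifferentiable potentials.

To our knowledge, existing theory does not explain this. Linear convergence of GR is established in [7], [8]. Nikolova and Ng [9] bound both root-convergence factors and find the smaller bound for GR. The general iteration bounds for GR nevertheless grow like $1/s$, as for GY. This holds for the sublinear bound of Beck [10], and for the contraction estimate of Diening *et al.* [11] as their exponent $p$ tends to one. Faster rates are known with adaptive smoothing under null space or related properties [12]–[14]. For $\ell_1$ regression, damped or thresholded weights give bounds that grow with the dimension [15], [17].

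This paper determines the order of the gap. We assume throughout that $A\succeq0$ and $A+VV^t\succ0$. The regularization parameter is absorbed in $Q$. The potential is given by

$$\phi(0)=0,\qquad \phi'(t)=\frac t{\eta(t)},\qquad \eta(t)=(s^\gamma+|t|^\gamma)^{1/\gamma},\qquad \gamma\ge1. \tag{2}$$

For $\gamma=2$, this is the hyperbolic function used in [1]. For $\gamma=1$, it is the Fair function $|t|-s\log(1+|t|/s)$ [24]. The Huber function is the limit $\gamma\to\infty$. All our rates are governed by

$$\nu=\gamma/(\gamma+1).$$

The results are as follows.

1. If $Q$ is strongly convex, a cap on the growth of the GR weights lowers the global iteration bound from $\kappa$ to $\kappa^\nu$, up to a logarithm, where $\kappa$ is of order $1/s$. The constant is independent of the dimension (Theorem 1). For the Fair potential, this is the square-root rate of Nesterov's method [18], obtained without extrapolation. Unmodified GR obeys the same law, with an additional dimension-dependent term (Theorem 2).
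2. On every problem, the local condition number of GR is at most that of GY to the power $\nu$. Tuning GY in the domain of [1] gains at most a factor two (Theorem 3).
3. For a fixed problem with a unique nonsmooth minimizer, the GR iteration count is either $O(\log(1/s))$ or of exact order $s^{-\nu}$. The GY count is at least of order $1/s$ under a mild condition (Theorem 4). The constants here depend on the problem.

Section II defines the algorithms. Section III contains the global bounds. Section IV treats asymptotic rates and shows that the exponent is sharp. Section V concludes, and the proofs are gathered in the Appendix.

## II. Studied Algorithms

### A. GY and GR Iterative Schemes

Both schemes read

$$x^{(k+1)}=x^{(k)}-\theta B^{-1}\nabla J(x^{(k)}), \tag{3}$$

where $B$ is one of the matrices

$$B^a_{\rm GY}=A+\tfrac1aVV^t,\qquad B_{\rm GR}(x^{(k)})=A+V\,\mathrm{diag}\big(1/\eta(\delta_i^{(k)})\big)V^t.$$

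GR converges for $\theta\in(0;2)$. Since $\max\phi''=1/s$, the convergence domain obtained for GY in [1] is

$$\Gamma_{\rm e}=\{(\theta,a):0<\theta<2,\ 0<a<2s/\theta\}.$$

We write $M[v]=v^tMv$, $J^\star=\min J$, $\Delta_k=J(x^{(k)})-J^\star$ and $\vartheta=\theta(1-\theta/2)$.

### B. Capped GR Scheme

Given $h\in(0;1]$, set $b_i^{(0)}=\eta(\delta_i^{(0)})$ and iterate

$$x^{(k+1)}=\arg\min_x\ Q(x)+\sum_i\frac{\delta_i^2}{2b_i^{(k)}},\qquad b_i^{(k+1)}=\max\big\{\eta(\delta_i^{(k+1)}),\,(1-h)b_i^{(k)}\big\}. \tag{4}$$

The weights $1/b_i$ may fall freely, but they grow by at most a factor $1/(1-h)$ per iteration. An iteration costs the same as for GR. The choice $h=1$ gives GR with $\theta=1$.

### C. Properties of the Potentials

Differentiating (2) gives

$$\phi''=\frac{s^\gamma}{\eta^{\gamma+1}},\qquad\text{that is,}\qquad \frac1\eta=(\phi'')^{1-\nu}\Big(\frac1s\Big)^{\nu}. \tag{5}$$

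The GR curvature is thus a geometric mean of the true curvature and the GY curvature. This identity is the source of the power law.

The function $\eta$ is convex and 1-Lipschitz, and $\max(s,|t|)\le\eta(t)\le s+|t|$. From $|\phi'|^\gamma=1-(s/\eta)^\gamma$, we get

$$\tfrac1\gamma(s/\eta)^\gamma\le1-|\phi'|\le(s/\eta)^\gamma\le s/\eta,\qquad 0\le|t|-\phi(t)\le2s\log(1+|t|/s). \tag{6}$$

Since $\phi(\sqrt\cdot)$ is concave, the usual HQ majorization holds:

$$\phi(y)\le\phi(t)+\phi'(t)(y-t)+\frac{(y-t)^2}{2\eta(t)}. \tag{7}$$

## III. Global Convergence Results

### A. Preliminary Results

*Lemma 1:* For all real $t,t'$,

$$\frac{(t-t')^2}{\eta(t)}\le2\gamma\Big(1+\frac{|t'|}s\Big)^\gamma\big(\phi'(t)-\phi'(t')\big)(t-t').$$

*Proof:* See Appendix A. ∎

Define

$$S(x,x')=(\nabla J(x)-\nabla J(x'))^t(x-x')=A[x-x']+\sum_i(\phi'(\delta_i)-\phi'(\delta_i'))(\delta_i-\delta_i').$$

*Lemma 2:* Let $x^+$ follow $x$ in (3), with $\theta\in(0;2)$ and $B=B_{\rm GR}(x)$ or $B=B^s_{\rm GY}$. Let $D=B^{-1}[\nabla J(x)]$. Then $J(x)-J(x^+)\ge\vartheta D$. Moreover, if $x'$ minimizes $J$ over a convex set containing $x$, and $B[x-x']\le K\,S(x,x')$, then

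$$J(x)-J(x^+)\ge(\vartheta/K)\big(J(x)-J(x')\big).$$

*Proof:* See Appendix A. ∎

In the rest of this section, we assume that

$$A\succeq\mu VV^t\ \text{ for some }\mu>0,\qquad\text{and set}\qquad\kappa=1+\frac1{\mu s}. \tag{8}$$

This amounts to $A\succ0$. For denoising on a planar grid with $A=\alpha\,\mathrm{Id}$, one may take $\mu=\alpha/8$ for any image size. Since $B_{\rm GR}\preceq B^s_{\rm GY}\preceq\kappa A$, Lemma 2 gives the same classical bound for GR and for GY with $a=s$:

$$\Delta_{k+1}\le(1-\vartheta/\kappa)\Delta_k. \tag{9}$$

### B. Dimension-Free Analysis of the Capped Scheme

*Theorem 1:* Assume (8). Let $h=1/(2\sqrt\kappa)$ and $L=1+\log(1+\|\delta^\star\|_\infty/s)$, where $\delta^\star=V^tx^\star-w$. For every $x^{(0)}$ and every $k$, scheme (4) satisfies

$$\Delta_k\le2\exp\Big(-\frac k{68\,L\,\kappa^\nu}\Big)\Delta_0 .$$

After finitely many iterations, the cap is inactive and (4) coincides with GR.

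*Proof:* See Appendix B. ∎

The proof applies without change when the $\delta_i$ are vectors and $|\cdot|$ is the Euclidean norm, as in isotropic total variation.

Two of its ingredients have predecessors in $\ell_1$ and $\ell_\infty$ regression. One is an entropy-like potential in the weights [15]. The other is to charge large changes of the weights to the energy [16], [17]. Here they are combined with (5) and with a second potential, which controls oscillating weights with no loss in the dimension.

### C. Analysis of the Unmodified GR Scheme

Let $\tau=s\kappa^{1-\nu}$, and call $T_k=\{i:|\delta_i^{(k)}|\le\tau\}$ the *edge map* of iterate $k$.

*Theorem 2:* Assume (8). Let $\theta\in(0;2)$ and $K=2\gamma3^\gamma\kappa^\nu/\vartheta$. The GR scheme has the following properties.

(a) If $\|\delta^{(k)}-\delta^\star\|_\infty\le\tau$, then $\Delta_{k+1}\le(1-1/K)\Delta_k$.

(b) Let $n\le2^I$ be the number of distinct edge maps met. For every $x^{(0)}$ and $\varepsilon\in(0;1)$, we have $\Delta_k\le\varepsilon\Delta_0$ as soon as

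$$k\ge2K\log(1/\varepsilon)+n\big(2+K\log(\kappa/\vartheta)\big).$$

*Proof:* See Appendix C. ∎

For given $I$, $\gamma$ and $\theta$, the bound is $O(\kappa^\nu\log(\kappa/\varepsilon))$, uniformly in the data and in the starting point. The proof shows that each edge map can delay the iterates only for a limited time. It resembles the finiteness argument of Wolfe [19].

## IV. Convergence Speed

### A. Asymptotic Convergence Factors

Assumption (8) is now dropped, and we only suppose that $x^\star$ exists. Let $H\succ0$ be the Hessian of $J$ at $x^\star$, and evaluate $B$ at $x^\star$. As in [1], the root-convergence factor $\sigma$ is the spectral radius of $\mathrm{Id}-\theta B^{-1}H$. Let

$$m=\min_{v\ne0}H[v]/B[v],$$

with values $m_{\rm GR}$ and $m^a_{\rm GY}$ for the two schemes. We call $1/m$ the *condition number*. One always has $1-\sigma\le\theta m$. Since $H\preceq B_{\rm GR}$, we also have $1-\sigma_{\rm GR}(1)=m_{\rm GR}$.

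*Theorem 3:* For every problem (1)–(2) that has a minimizer, and every $(\theta,a)\in\Gamma_{\rm e}$,

$$m_{\rm GR}\ge(m^s_{\rm GY})^\nu,\qquad \theta\,m^a_{\rm GY}\le2m^s_{\rm GY}. \tag{10}$$

Consequently,

$$1-\sigma_{\rm GR}(1)\ge\Big(\frac{1-\sigma_{\rm GY}(\theta,a)}2\Big)^\nu .$$

*Proof:* See Appendix D. ∎

This supplies the comparison for $a>s$ that was left open in [1]. It is consistent with the example of [1] in which GY has the better factor, but it confines such examples to well-conditioned problems. Indeed, GR with $\theta=1$ beats every tuning in $\Gamma_{\rm e}$ as soon as $m^s_{\rm GY}<2^{-(\gamma+1)}$.

Among quadratic majorants of $\phi$, the GR one is known to be the tightest [21]. The next result needs no majorization. It shows that another choice of weights cannot do substantially better.

*Proposition 1:* Let $\theta\in(0;2)$, and let $\beta$ be a positive, even, continuous function. Consider (3) with $B=A+V\mathrm{diag}(\beta(\delta_i^{(k)}))V^t$. If this scheme converges from every starting point on every problem with $A\succ0$, then its factor satisfies $1-\sigma\le2m_{\rm GR}$ on every problem.

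*Proof:* See Appendix E. ∎

### B. Iteration Counts in the Nonsmooth Limit

Now fix $A,q,V,w,\gamma$ and let $s\to0$. The matrix $A$ may be singular. Assume that $J_0(x)=Q(x)+\|\delta\|_1$ has a unique minimizer $z$.

Let $Z=\{i:\delta_i(z)=0\}$, and let $V_Z$ consist of the corresponding columns of $V$. For $i\notin Z$, let $\chi_i=\operatorname{sign}\delta_i(z)$. The set of dual solutions is

$$\mathcal P=\{p\in[-1;1]^I:\ \nabla Q(z)+Vp=0,\ \ p_i=\chi_i\text{ for }i\notin Z\}.$$

The problem is *strictly complementary* if some $p\in\mathcal P$ has $|p_i|<1$ for all $i\in Z$. Otherwise it is *degenerate*.

Fix a closed ball $\mathcal B$ with $z$ in its interior. For either scheme, let $k(s,\varepsilon)$ be the least $k$ such that $\Delta_k\le\varepsilon\Delta_0$ for all $x^{(0)}\in\mathcal B$.

*Theorem 4:* Assume that $J_0$ has a unique minimizer, and fix $\theta\in(0;2)$ for GR. There are constants $c,C,s_0>0$, depending on the problem, $\mathcal B$ and $\theta$, such that the following holds for $s\le s_0$ and $\varepsilon\le1/2$.

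(a) If the problem is strictly complementary, then

$$k_{\rm GR}(s,\varepsilon)\le C\big(\log(1/s)+\log(1/\varepsilon)\big).$$

(b) If it is degenerate, then

$$c\,s^{-\nu}\log(1/\varepsilon)\le k_{\rm GR}(s,\varepsilon)\le C\,s^{-\nu}\log(1/\varepsilon).$$

(c) Suppose that it is degenerate, or that some $v$ satisfies $V_Z^tv=0$ and $V^tv\neq0$. Then, for every tuning of GY in $\Gamma_{\rm e}$,

$$k_{\rm GY}(s,\varepsilon)\ge c\,s^{-1}\log(1/\varepsilon).$$

For given $A,V,w$, the vectors $q$ that give a degenerate problem lie in finitely many hyperplanes.

*Proof:* See Appendix G. ∎

When $w=0$ and the solution has at least one edge ($V^tz\ne0$), the condition in (c) holds with $v=z$. For almost all $q$, the separation between the two schemes is then exponential.

The main difficulty in (a) is that the iterates may linger near points that are optimal for a wrong set of edges. The following lemma bounds the time lost in this way. Its use of finitely many critical values is in the spirit of Luo and Tseng [20].

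*Lemma 3:* In the setting of Theorem 4, let $\varepsilon_0>0$. There is a constant $C$ such that, for all small $s$ and all $x^{(0)}\in\mathcal B$, GR satisfies $\Delta_k\le\varepsilon_0$ for $k\ge C\log(1/s)$.

*Proof:* See Appendix F. ∎

### C. Large Images

Degenerate problems are exceptional, but a large noisy image contains nearly degenerate edges. The orders $s^\nu$ and $s$ are then the typical ones.

*Proposition 2:* Consider a graph with $N$ vertices whose degrees lie between $1$ and $n_0$. Let

$$J(x)=\frac\alpha2\|x-y\|^2+\sum_{j\sim l}\phi(x_j-x_l),$$

where $y$ is a vector of $[0;1]^N$ plus white Gaussian noise of fixed positive variance. There are $c,C,s_0>0$, depending only on $\gamma,\alpha,n_0$ and the variance, such that for $s\le s_0$,

$$c\,s^\nu\le m_{\rm GR}\le C\,s^\nu,\qquad c\,s\le m^s_{\rm GY}\le C\,s$$

with probability at least $1-\exp(-cNs^\nu)$.

*Proof:* See Appendix H. ∎

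Table I compares (10) with the tomography experiment of [1], where $\gamma=2$. The values are deduced from [1, Table I] through $m^s_{\rm GY}=1-\sigma_{\rm GY}(1,s)$ and $m_{\rm GR}=(1-\sigma^\star_{\rm GR})/(1+\sigma^\star_{\rm GR})$, where $\sigma_{\rm GR}^\star$ is the factor for the best $\theta$.

TABLE I. The power law on the experiment of [1]

| | $s=1$ | $s=0.1$ | $s=0.01$ |
|---|---|---|---|
| $m^s_{\rm GY}$ | 0.738 | 0.123 | 0.011 |
| lower bound $(m^s_{\rm GY})^{2/3}$ | 0.816 | 0.247 | 0.049 |
| $m_{\rm GR}$ | 0.835 | 0.370 | 0.111 |

## V. Conclusion

For the potentials (2), the robustness of GR observed in [1] follows an exact law. Reweighting raises the condition number to at most the power $\nu$, which equals $2/3$ for the hyperbolic potential and $1/2$ for the Fair potential. The shape of the potential therefore has a direct effect on the order of the iteration count.

Our results count iterations, so GY can remain preferable when its iterations are much cheaper. Extrapolated methods [18] attain the order $\sqrt\kappa$, which Theorem 1 matches only for $\gamma=1$, and up to the factor $L$. The constants of Theorem 4 are not explicit. We have not determined how far the factor $n$ of Theorem 2 can be reduced without a cap.

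## Appendix

Notation introduced in an appendix is local to it.

### A. Proof of Lemmas 1 and 2

For Lemma 1, let $a=s+|t|$ and $b=s+|t'|$. At $y=(1-\lambda)t+\lambda t'$, (5) gives $\phi''(y)\ge s^\gamma((1-\lambda)a+\lambda b)^{-\gamma-1}$. Let $m=\min(a,b)$ and $M=\max(a,b)$. The mean of $\phi''$ between $t$ and $t'$ is then at least

$$s^\gamma\frac{m^{-\gamma}-M^{-\gamma}}{\gamma(M-m)}\ge\frac{s^\gamma}{\gamma m^\gamma M}\ge\frac{s^\gamma}{\gamma\,a\,b^\gamma},$$

with the obvious limit if $m=M$. It remains to use $a\le2\eta(t)$.

The first claim of Lemma 2 follows from (7) and $\eta\ge s$. For the second, let $g=\nabla J(x)^t(x-x')$. Convexity gives $g\ge J(x)-J(x')$, and optimality of $x'$ gives $g\ge S(x,x')$. By the Cauchy–Schwarz inequality, $g^2\le D\,B[x-x']\le DKg$. Hence $D\ge g/K$.

### B. Proof of Theorem 1

For $b\ge s$, let $t(b)\ge0$ be defined by $\eta(t(b))=b$. This function is increasing and concave. Set

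$$f(b)=\phi(t(b)),\qquad g(y,b)=f(b)+\frac{y^2-t(b)^2}{2b}.$$

Then $\partial_bg=(t(b)^2-y^2)/(2b^2)$, so $g(y,\cdot)$ attains its minimum $\phi(y)$ at $b=\eta(y)$. The augmented criterion

$$E_k=Q(x^{(k)})+\sum_ig(\delta_i^{(k)},b_i^{(k)})$$

therefore satisfies $E_k\ge J(x^{(k)})$, with equality for $k=0$.

Fix $k$. For each index $i$, which we often omit, write

$$b=b_i^{(k)},\quad y=\delta_i^{(k+1)},\quad\hat b=\eta(y),\quad b^+=b_i^{(k+1)},\quad r=\hat b/b.$$

Call $i$ *capped* if $r<1-h$. Let $X_i=(t(b)^2-y^2)/b$ if $i$ is capped, and $X_i=0$ otherwise. Let $X=\sum_iX_i$ and $Y=\sum_i(r_i-1)_+^2$.

*1) Descent.* The update of $x$ lowers $E$ by at least $\sum_i(y_i-\delta_i^{(k)})^2/(2b_i)$. If $r\ge1$, then $\eta(\delta^{(k)})\le b$ and the Lipschitz property of $\eta$ give $|y-\delta^{(k)}|\ge b(r-1)$.

The update of $b$ never raises $g$. For a capped index and $\lambda\in[(1-h/2)b;b]$, we have $\lambda\ge(b+\hat b)/2$. Concavity gives $t(\lambda)\ge(t(b)+|y|)/2$, so $t(\lambda)^2-y^2\ge(t(b)^2-y^2)/4$. Integrating $\partial_bg$ over this interval yields $g(y,b)-g(y,b^+)\ge hX_i/16$. Thus

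$$E_k-E_{k+1}\ge\frac s2Y+\frac h{16}X. \tag{11}$$

For a capped index, we also have

$$g(y,b^+)-\phi(y)\le X_i,\qquad (1-r)f(\hat b)\le\int_{\hat b}^bf(\lambda)\frac{d\lambda}\lambda\le X_i. \tag{12}$$

Indeed, put $t=t(b)$ and note that $\phi'(t)(t-|y|)\le X_i$. The first bound follows from $g(y,b^+)\le g(y,b)\le\phi(t)$ and convexity of $\phi$. For the second, use $1-r\le\log(1/r)$, then $f(\lambda)/\lambda\le\phi'(t(\lambda))^2\le\phi'(t)$ and $b-\hat b\le t-|y|$.

*2) Comparison with the minimizer.* The normal equation of (4) is $\nabla Q(x^{(k+1)})+Vp=0$, with $p_i=r_i\phi'(y_i)$. Let $d_i=\phi(\delta_i^\star)-\phi(y_i)$ and $e=x^{(k+1)}-x^\star$. By convexity of $\phi$,

$$Q(x^{(k+1)})-Q(x^\star)+\tfrac12A[e]=\sum_ir_i\phi'(y_i)(\delta_i^\star-y_i)\le\sum_ir_id_i .$$

Since $\phi$ is 1-Lipschitz, (8) gives $A[e]\ge\mu\sum_id_i^2$. Hence

$$\Delta_{k+1}\le\sum_i\Big((r_i-1)d_i-\frac\mu2d_i^2\Big). \tag{13}$$

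*3) Potentials.* For each $i$, let $f^\star=\phi(\delta_i^\star)$ and define

$$P(b)=\int_s^b(f(\lambda)-f^\star)_+\frac{d\lambda}\lambda,\qquad M(b)=\int_b^\infty(f^\star-f(\lambda))_+\frac{d\lambda}\lambda,\qquad W(b)=\int_b^\infty(f^\star-f(\lambda))_+^2\frac{d\lambda}\lambda .$$

Set $R=(1-h)M+\frac\mu{4h}W$ and $U_k=\sum_i(P+R)(b_i^{(k)})$. Write $d=f^\star-f(\hat b)=d_+-d_-$. The functions $P,M,W$ are convex in $\log b$, and their slopes at $\hat b$ are $d_-$, $-d_+$ and $-d_+^2$.

If $i$ is not capped, then $P(b)-P(b^+)\ge-d_-\log r\ge-(r-1)d_-$. If it is capped, then $P(b)\ge P(b^+)$, and $(1-r)d_-\le X_i$ by (12). In both cases,

$$-(r-1)d_-\le P(b)-P(b^+)+X_i. \tag{14}$$

We claim that

$$(r-1)d_+-\frac\mu2d^2\le R(b)-R(b^+)+\frac{2h}\mu(r-1)_+^2. \tag{15}$$

Suppose first that $r\ge1$, and let $\ell=\log r$. From $\ell\ge1-1/r$, we get

$$r-1-\ell\le(r-1)(1-1/r)\le(r-1)\sqrt\ell .$$

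Therefore, by Young's inequality,

$$\begin{aligned}(r-1)d_+&\le(1-h)\ell d_++h(r-1)d_++(r-1)\sqrt\ell\,d_+\\&\le(1-h)\ell d_++\frac\mu{4h}\ell d_+^2+\frac\mu2d^2+\frac{h+h^2/2}\mu(r-1)^2.\end{aligned}$$

By convexity, the first two terms sum to at most $R(b)-R(b^+)$.

Suppose next that $r<1$, and let $\ell=\log(b/b^+)$. Since $b^+\ge(1-h)b$ and $h\le1/2$, we have $\ell\le2h$ and $(1-h)\ell\le1-b^+/b\le1-r$. Since $b^+\ge\hat b$,

$$R(b^+)-R(b)\le(1-h)\ell d_++\frac\mu{4h}\ell d_+^2\le(1-r)d_++\frac\mu2d^2 .$$

This proves (15).

Now sum (14) and (15) over $i$, and use (13) and (11). As $\max(4h\kappa,32/h)=64\sqrt\kappa$, we obtain

$$\Delta_{k+1}+X\le U_k-U_{k+1}+64\sqrt\kappa\,(E_k-E_{k+1}). \tag{16}$$

*4) The potentials are bounded by the error.* We show that, for every $x$,

$$\sum_i(P+R)(\eta(\delta_i))\le3L\kappa^\nu\,(J(x)-J^\star). \tag{17}$$

Let $t=|\delta_i|$ and $t^\star=|\delta_i^\star|$. Expand $J$ at $x^\star$, and use (8) and $\phi'(\delta_i^\star)\delta_i\le\phi'(t^\star)t$. This gives

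$$J(x)-J^\star\ge\sum_iG_i,\qquad G_i=\int_{t^\star}^t(t-u)\big(\mu+\phi''(u)\big)\,du .$$

By (5), $1/\eta\le\kappa^\nu\mu^\nu(\phi'')^{1-\nu}\le\kappa^\nu(\mu+\phi'')$. Hence

$$\int_{t^\star}^t\frac{t-u}{\eta(u)}\,du\le\kappa^\nu G_i,\qquad(t-t^\star)^2\le\frac{2G_i}\mu .$$

If $t\ge t^\star$, then $R(\eta(t))=0$. Since $\phi',\eta'\le1$ and $1/\eta$ is nonincreasing on $\mathbb R^+$,

$$P(\eta(t))\le\int_{t^\star}^t\frac{u-t^\star}{\eta(u)}\,du\le\int_{t^\star}^t\frac{t-u}{\eta(u)}\,du\le\kappa^\nu G_i .$$

If $t<t^\star$, then $P(\eta(t))=0$. Let $\ell=\log(\eta(t^\star)/\eta(t))\le L-1$. We have

$$\ell\le(1+\ell)(1-e^{-\ell})\le L(t^\star-t)/\eta(t^\star).$$

It follows that

$$M(\eta(t))\le\ell(t^\star-t)\le\frac{L(t^\star-t)^2}{\eta(t^\star)}\le2L\kappa^\nu G_i,\qquad\frac\mu{4h}W(\eta(t))\le\frac\mu{4h}L(t^\star-t)^2\le L\sqrt\kappa\,G_i .$$

Since $\nu\ge1/2$, (17) follows.

*5) Conclusion.* The function $R$ is nonincreasing, and $P(b^+)\le P(\hat b)+X_i$ by (12). With (17) and (12), this gives

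$$U_{k+1}\le3L\kappa^\nu\Delta_{k+1}+X,\qquad E_{k+1}-J^\star\le\Delta_{k+1}+X .$$

Let $F_k=U_k+64L\kappa^\nu(E_k-J^\star)$. By (16),

$$F_{k+1}\le67L\kappa^\nu(\Delta_{k+1}+X)\le67L\kappa^\nu(F_k-F_{k+1}).$$

So $F_{k+1}\le F_k\exp(-1/(68L\kappa^\nu))$. The stated bound follows from $F_0\le67L\kappa^\nu\Delta_0$ and $F_k\ge64L\kappa^\nu\Delta_k$.

Finally, $x^{(k)}\to x^\star$, so $\eta(\delta_i^{(k+1)})\ge(1-h)\eta(\delta_i^{(k)})$ for large $k$. From then on, an index that is not capped stays so. No index is capped forever, since $b_i\ge s$.

### C. Proof of Theorem 2

Let $x=x^{(k)}$, and let $x'$ satisfy $|\delta_i'|\le2\tau$ for all $i\in T_k$. For $i\in T_k$, Lemma 1 applies with a factor at most $2\gamma(3\tau/s)^\gamma=2\gamma3^\gamma\kappa^\nu$. By (8), the other indices satisfy

$$\sum_{i\notin T_k}\frac{(\delta_i-\delta_i')^2}{\eta(\delta_i)}\le\frac{A[x-x']}{\mu\tau}\le\kappa^\nu A[x-x'].$$

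Hence $B_{\rm GR}(x)[x-x']\le\vartheta K\,S(x,x')$. Lemma 2 with $x'=x^\star$ proves (a).

For (b), let $c(T)=\min\{J(x):|\delta_i|\le\tau\text{ for }i\in T\}-J^\star$ and $G_k=\Delta_k-c(T_k)\ge0$. Lemma 2, applied with the minimizer that defines $c(T_k)$, gives

$$\Delta_k-\Delta_{k+1}\ge G_k/K.$$

If $G_k\ge\Delta_k/2$, then $\Delta_{k+1}\le(1-1/(2K))\Delta_k$. Call the other steps *slow*.

Let $k_1<\dots<k_j$ be slow steps with the same edge map $T$, where $j\ge2$. Then $G_{k_1}<c(T)$. Since $\Delta_k$ is nonincreasing, $G_{k_{l+1}}\le(1-1/K)G_{k_l}$ for each $l<j$. Moreover, (9) gives

$$0\le G_{k_j}\le G_{k_{j-1}}-\vartheta c(T)/\kappa .$$

Thus $\vartheta/\kappa\le(1-1/K)^{j-2}$, and so $j\le2+K\log(\kappa/\vartheta)$. Summing over the $n$ edge maps bounds the number of slow steps and proves (b).

### D. Proof of Theorem 3

Let $d=V^tv$. By (5) and Hölder's inequality,

$$B_{\rm GR}[v]=A[v]^{1-\nu}A[v]^\nu+\sum_i\big(\phi''(\delta_i^\star)d_i^2\big)^{1-\nu}\big(d_i^2/s\big)^\nu\le H[v]^{1-\nu}B^s_{\rm GY}[v]^\nu .$$

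Hence $H[v]/B_{\rm GR}[v]\ge(H[v]/B^s_{\rm GY}[v])^\nu$, which gives the first inequality. In $\Gamma_{\rm e}$ we have $\theta<2$ and $\theta a<2s$. So $B^a_{\rm GY}/\theta\succeq B^s_{\rm GY}/2$, which gives the second. The last claim follows from $1-\sigma_{\rm GY}\le\theta m^a_{\rm GY}$.

### E. Proof of Proposition 1

Suppose that $2\beta(t)<\theta/\eta(t)$ for some $t\ne0$. Take $N=I=1$, $V=1$, $q=w=0$ and

$$A=\frac{\theta/\eta(t)-2\beta(t)}{2-\theta}>0.$$

Then $\theta(A+1/\eta(t))=2(A+\beta(t))$, and the scheme cycles between $t$ and $-t$. Convergence therefore forces $\beta\ge\theta/(2\eta)$, including at $0$ by continuity. It follows that $B/\theta\succeq B_{\rm GR}/2$ on every problem, and $1-\sigma\le\theta m\le2m_{\rm GR}$.

### F. Proof of Lemma 3

The function $J_0$ is coercive, and $J\to J_0$ locally uniformly by (6). By convexity, for small $s$ the minimizer and all iterates lie in a fixed compact set $\mathcal K$. At a step with $\Delta_k>\varepsilon_0$, we have $\|\nabla J\|\ge c_0=\varepsilon_0/\operatorname{diam}\mathcal K$.

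At such a step, let

$$\xi=-B_{\rm GR}^{-1}\nabla J,\qquad\eta_i=\eta(\delta_i),\qquad u_i=\phi'(\delta_i),\qquad r_i=[V^t\xi]_i/\eta_i,\qquad p=u+r.$$

Then

$$\nabla Q(x)+A\xi+Vp=0,\qquad\nabla J=-A\xi-Vr,\qquad D=A[\xi]+\sum_i\eta_ir_i^2. \tag{18}$$

*1) Reduction to finitely many gradients.* For $\chi\in\{-1,0,1\}^I$, minimize $Q+\chi^t\delta$ subject to $\delta_i=0$ whenever $\chi_i=0$. All minimizers, if any, give the same value of $\nabla Q$. Let $\mathcal G$ be the finite set of these values.

We claim that $\operatorname{dist}(\nabla Q(x),\mathcal G)\to0$ as $(D,s)\to0$, uniformly on $\mathcal K$. To see this, consider a sequence with $(D,s)\to0$ and $x\to\bar x$, and let $\chi=\operatorname{sign}\delta(\bar x)$. By (18), $A\xi\to0$, and $p_i\to\chi_i$ whenever $\chi_i\ne0$. So $\nabla Q(\bar x)+V\chi$ lies in the span of the columns $V_i$ with $\chi_i=0$. This means that $\nabla Q(\bar x)\in\mathcal G$.

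Let $\lambda\le1/6$ be a small constant, to be fixed below. Choose $d_0$ so that $D\le d_0$ and $s\le d_0$ imply

$$\|A\xi\|\le\lambda^{I+1},\qquad\operatorname{dist}(\nabla Q(x),\mathcal G)\le\lambda^{I+1}.$$

By Lemma 2, the number of steps with $D>d_0$ is bounded independently of $s$. It thus suffices to bound the length of a run of consecutive steps with $D\le d_0$ and $\Delta_k>\varepsilon_0$.

A step changes $\nabla Q$ by $\theta A\xi$. For small $\lambda$, the nearest point $g\in\mathcal G$ is therefore constant along the run, and $\|g+Vp\|\le2\lambda^{I+1}$. Define

$$G(x)=g^tx+\sum_i\phi(\delta_i).$$

*2) Decrease of $G$.* In this step, $c$ and $C$ are independent of $\lambda$ and $s$. Let $\omega_i=|r_i|+1-|u_i|$. One of the $I+1$ intervals $(\lambda^{j+1};\lambda^j]$, $0\le j\le I$, contains no $\omega_i$. For this $j$, split the indices into

$$I_1=\{i:\omega_i\le\lambda^{j+1}\},\qquad I_2=\{i:\omega_i>\lambda^j\}.$$

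The vector $p$ solves the linear system

$$g+Vp'=0,\qquad p_i'=\operatorname{sign}\delta_i\quad(i\in I_1) \tag{19}$$

up to an error $C\lambda^{j+1}$. There are finitely many systems of this form. For small $\lambda$, (19) is therefore solvable, and it has a solution $p'$ with $\|p'-p\|\le C\lambda^{j+1}$.

Let $D_2=\sum_{I_2}\eta_ir_i^2$ and $m=\sum_{I_2}\eta_i$. By (18) and $\|\nabla J\|\ge c_0$, some $|r_i|$ exceeds $c$. This index lies in $I_2$ when $\lambda$ is small. Hence $D_2\ge c^2s$ and $m\ge s$.

Each $i\in I_2$ satisfies $|r_i|>\lambda^j/2$ or, by (6), $\eta_i<2s\lambda^{-j}$. Consequently,

$$m\le4\lambda^{-2j}D_2+2Is\lambda^{-j}\le C\lambda^{-2j}D_2 .$$

By (19),

$$G(x^+)-G(x)=\sum_i\big(\phi(\delta_i+\theta\eta_ir_i)-\phi(\delta_i)-\theta p_i'\eta_ir_i\big).$$

For $i\in I_2$, (7) bounds the term by $-\vartheta\eta_ir_i^2+\theta\eta_ir_i(p_i-p_i')$. These terms sum to at most

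$$-\vartheta D_2+C\lambda^{j+1}\sqrt{mD_2}\le-(\vartheta-C\lambda)D_2 .$$

For $i\in I_1$, we have $|\delta_i|\ge(1-\lambda)\eta_i$, and the increment is at most $2\lambda\eta_i$. The argument of $\phi$ thus keeps its sign, and its modulus stays at least $\eta_i/2$. By (6), $|\phi'-p_i'|\le2s/\eta_i$ along the way. The term is then at most $4\lambda s\le C\lambda D_2$.

Now fix $\lambda$ small enough. For a constant $c_1>0$ independent of $s$, we obtain

$$G(x^+)\le G(x)-\vartheta D_2/2\le G(x)-c_1m. \tag{20}$$

*3) Counting.* Fix one solution $p''$ of each solvable system (19), and let $\mathcal C$ be the finite set of the numbers $-w^tp''$. We have

$$G(x)+w^tp''=\sum_i\big(\phi(\delta_i)-p_i''\delta_i\big).$$

The terms in $I_1$ are $O(s\log(1/s))$ by (6), and those in $I_2$ are $O(\eta_i)$. Hence

$$\operatorname{dist}(G(x),\mathcal C)\le Cm+Cs\log(1/s).$$

By (20), each step lowers $G$ by at least $c_1s$. So $O(\log(1/s))$ steps of the run have $\operatorname{dist}(G,\mathcal C)\le2Cs\log(1/s)$.

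Every other step lowers $G$ by a fixed fraction of $\operatorname{dist}(G,\mathcal C)$. Each dyadic range of this distance therefore contains $O(1)$ steps. Since $G$ is bounded on $\mathcal K$, there are $O(\log(1/s))$ such ranges. The run thus has length $O(\log(1/s))$.

### G. Proof of Theorem 4

Constants are independent of $s$ and $\varepsilon$. We use Hoffman's bound [22]: the distance from a point to a fixed nonempty polyhedron is at most a constant times its violation of the defining constraints.

For $p\in\mathcal P$, $d=V^tv$ and small $t>0$,

$$J_0(z+tv)-J_0(z)=\tfrac12t^2A[v]+t\sum_Z(|d_i|-p_id_i).$$

This is positive for $v\ne0$, by uniqueness of $z$. Compactness and homogeneity then give

$$\|v\|\le C\Big(A[v]^{1/2}+\sum_Z(|d_i|-p_id_i)\Big)\qquad\text{for all }v\text{ and all }p\in\mathcal P. \tag{21}$$

*1) Location of the smoothed minimizer.* Let $e=x^\star-z$, which tends to $0$ with $s$, and let $u_i=\phi'(\delta_i^\star)$. For $p\in\mathcal P$, we have $Ae+V(u-p)=0$. For $i\notin Z$, (6) gives $|u_i-\chi_i|\le Cs$. Taking the product with $e$ yields

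$$A[e]+\sum_Z\delta_i^\star(u_i-p_i)\le Cs\|e\|. \tag{22}$$

Since $|\delta_i^\star|(1-|u_i|)\le s$, it follows that

$$\sum_Z(|\delta_i^\star|-p_i\delta_i^\star)\le Cs. \tag{23}$$

Under strict complementarity, (23) gives $|\delta_i^\star|\le Cs$ for $i\in Z$.

In general, let $Y=\|e\|+s$. By (21) and (23), $Y\le C(A[e]^{1/2}+s)$. By Hoffman's bound, we may choose $p\in\mathcal P$ with $\|u-p\|\le CY$. For $i\in Z$ with $\delta_i^\star\ne0$, (6) and $|p_i|\le1$ give

$$-\delta_i^\star(u_i-p_i)\le|\delta_i^\star|\min\{CY,(s/|\delta_i^\star|)^\gamma\}\le CsY^{1-1/\gamma}.$$

With (22), this yields $Y^2\le CsY^{1-1/\gamma}$ for small $s$. Hence

$$\|x^\star-z\|\le Cs^\nu. \tag{24}$$

*2) Upper bounds.* Choose $\varepsilon_0$ so that, for small $s$, $J(x)-J^\star\le\varepsilon_0$ implies $|\delta_i|\ge c$ for all $i\notin Z$. By Lemma 3, this holds after $C\log(1/s)$ iterations.

For such an iterate $x$, let $v=x-x^\star$ and $d=V^tv$. By (21), $\|v\|^2\le C(A[v]+\sum_Zd_i^2)$. The $\eta(\delta_i)$ are bounded above, so Lemma 1 gives

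$$B_{\rm GR}(x)[v]\le C\Big(A[v]+\sum_Z\frac{d_i^2}{\eta(\delta_i)}\Big)\le C\Big(1+\max_Z\frac{|\delta_i^\star|}s\Big)^\gamma S(x,x^\star).$$

The factor in front of $S$ is bounded under strict complementarity. By (24), it is always at most $Cs^{(\nu-1)\gamma}=Cs^{-\nu}$. Lemma 2 now gives (a) and the upper bound in (b).

*3) Lower bounds.* Start from $x^\star+tv$, where $v$ is an eigenvector of $B^{-1}H$ for the eigenvalue $m$. As $t\to0$, $\Delta_k/\Delta_0\to(1-\theta m)^{2k}$. Hence

$$k(s,\varepsilon)\ge\frac{\log(1/\varepsilon)}{4\theta m}\qquad\text{whenever }\theta m\le1/2.$$

In view of (10), it suffices to prove $m_{\rm GR}\le Cs^\nu$ in (b), and $m^s_{\rm GY}\le Cs$ in (c).

If $V_Z^tv=0$ and $V^tv\ne0$, then $H[v]\le C$ and $B^s_{\rm GY}[v]\ge c/s$, as required.

Now suppose that the problem is degenerate. The polytope $\mathcal Z=V_Z[-1;1]^Z$ has relative interior $V_Z(-1;1)^Z$ [23, Th. 6.6]. The point

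$$y=-\nabla Q(z)-\sum_{i\notin Z}\chi_iV_i$$

therefore lies on its relative boundary. A nontrivial supporting hyperplane [23, Th. 11.6] gives $v$ such that $d=V^tv$ is nonzero on $Z$ and $v^ty=\sum_Z|d_i|$. From $v^t\nabla J(x^\star)=0$ and (24),

$$\sum_Z(|d_i|-u_id_i)=v^tAe+\sum_{i\notin Z}(u_i-\chi_i)d_i\le Cs^\nu .$$

For $i\in Z$ with $d_i\ne0$, (6) then gives $\eta(\delta_i^\star)\ge cs^{1-\nu/\gamma}=cs^\nu$, so $\phi''(\delta_i^\star)\le C$ by (5). Also, $\eta(\delta_i^\star)\le Cs^\nu$ by (24). Therefore

$$H[v]\le C,\qquad B_{\rm GR}[v]\ge cs^{-\nu},\qquad B^s_{\rm GY}[v]\ge c/s,$$

which completes (b) and (c).

*4) Degenerate data.* With the same notation, $q=Az+\sum_{i\notin Z}\chi_iV_i+y$. The point $z$ lies in an affine space of dimension $N-\operatorname{rank}V_Z$. The point $y$ lies in one of finitely many faces of $\mathcal Z$, each of dimension less than $\operatorname{rank}V_Z$. Since there are finitely many choices of $Z$ and $\chi$, the last claim follows.

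### H. Proof of Proposition 2

Assumption (8) holds with $\mu=\alpha/(2n_0)$. So $m^s_{\rm GY}\ge1/\kappa\ge cs$, and $m_{\rm GR}\ge cs^\nu$ by (10).

For the upper bounds, choose greedily at least $cN$ edges whose closed neighborhoods are pairwise disjoint. For such an edge $\{j,l\}$, consider the event that the following three conditions hold:

- $y_j,y_l\ge1+2n_0/\alpha$;
- $y\le0$ at all other neighbors of $j$ or $l$;
- $|\alpha(y_j-y_l)-\deg j+\deg l-2|\le s^\nu$.

These events are independent, and each has probability at least $cs^\nu$. So one of them occurs with the stated probability.

The optimality condition gives $\|x^\star-y\|_\infty\le n_0/\alpha$. On the event, $x_j^\star$ and $x_l^\star$ thus exceed their other neighbors by at least $1$. On the corresponding edges, $\phi'=1-O(s)$ and $\phi''=O(s)$.

Let $\delta=x_j^\star-x_l^\star$. Subtracting the optimality conditions at $j$ and $l$ gives

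$$\alpha\delta-2(1-\phi'(\delta))=O(s^\nu).$$

The left side increases with $\delta$. By (6), its value at $\delta=ts^\nu$, for fixed $t>0$ and small $s$, is $s^\nu(\alpha t-\Theta(t^{-\gamma}))$. Hence $cs^\nu\le\delta\le Cs^\nu$.

For the $j$th coordinate vector $v$, we obtain $H[v]\le C$, $B_{\rm GR}[v]\ge cs^{-\nu}$ and $B^s_{\rm GY}[v]\ge1/s$. This proves the upper bounds.
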